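\documentclass[12pt, onecolumn, conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\CC}{\mathcal C}
\newcommand{\RR}{\mathcal R}
\newcommand{\KK}{\mathcal K}
\newcommand{\DD}{\mathcal D}
\newcommand{\CN}{\mathcal{CN}}
\DeclareMathOperator{\Exp}{\mathbb E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{On the Capacity of Gaussian Strong Interference Channels with Degraded Message Sets for an Open Set of Complex Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that one of two interfering transmitters knows both messages. The capacity region of the resulting Gaussian channel is known for all powers when the gain $b$ from that transmitter to the other user's receiver is weak, $|b|\le1$. For $|b|>1$, the published results require inequalities that tie the gains to the powers. We find the capacity region for $|b|>1$ and all powers, provided that the product $w=ab$ of the two complex cross gains satisfies $w\neq1$ and $10|w|(|w|+|1-w|)\le1+9\re w$. This covers every channel with $|b|>1$ and $|ab|\le1/20$, whatever its phases. Dirty paper coding with partial precancellation is optimal. The converse rests on an extremal inequality, which we prove by coupling the interfering codeword with a degraded output in a way that the channel itself does not.
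\end{abstract}

\section{Introduction}

A transmitter that knows its neighbor's message can relay that message, and it can precode against the interference that the message causes. The interference channel (IFC) with degraded message sets, also called the cognitive IFC \cite{DMT}, is the simplest model in which these two uses compete. Transmitter $T_1$ knows two independent uniform messages $W_1$ and $W_2$, transmitter $T_2$ knows only $W_2$, and Receiver $i$ wants $W_i$.

We work with the Gaussian channel in complex baseband,
\begin{equation}
\begin{split}
Y_1&=X_1+aX_2+Z_1,\\
Y_2&=bX_1+X_2+Z_2.
\end{split}
\end{equation}
Here $a,b\in\mathbb C$, the noises are i.i.d.\ $\CN(0,1)$, and a code of length $n$ must satisfy $\frac1n\sum_{j=1}^n\Exp|X_{i,j}|^2\le P_i$, with $P_1,P_2>0$. The capacity region $\CC^{T_1}$ is the closure of the set of rate pairs achievable with vanishing average error probability. Logarithms are natural.

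For $|b|\le1$, Wu, Vishwanath and Arapostathis \cite{WVA06} found the region achievable on the real channel with Gaussian inputs. The restriction on the inputs was removed in \cite{WVA07} and by Jovi\v{c}i\'c and Viswanath \cite{JV}. In complex form, $\CC^{T_1}$ is then the union over $0\le Q\le P_1$ of
\begin{equation}\label{eq:weak}
R_1\le\log(1+Q),\qquad
R_2\le\log\frac{1+|b|^2P_1+P_2+2|b|\sqrt{(P_1-Q)P_2}}{1+|b|^2Q}.
\end{equation}

For $|b|>1$, the capacity region is contained \cite{MGKS} in the union over $Q$ of
\begin{equation}\label{eq:SI}
R_1\le\log(1+Q),\qquad
R_1+R_2\le\log\bigl(1+|b|^2P_1+P_2+2|b|\sqrt{(P_1-Q)P_2}\bigr).
\end{equation}
This bound is tight under very strong interference \cite{MYK}, in the ``primary decodes cognitive'' regime of Rini, Tuninetti and Devroye \cite{RTD}, and in the extension of these regimes given in \cite{RKG}. When $a=0$, the capacity region is known for $|b|^2\le1+P_2/(1+P_1)$ \cite{Jiang} and for $|b|\ge\sqrt{1+P_2+P_1P_2}+\sqrt{P_1P_2}$ \cite{VV,RTDZ}. Each of these regimes is defined by inequalities that involve the powers. For general parameters, the region is known to within one bit \cite{RTD}.

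In this paper we determine $\CC^{T_1}$ for $|b|>1$ under a condition on the gains alone. The condition is $ab\in\KK$, where
\begin{equation}\label{eq:K}
\KK=\bigl\{w\in\mathbb C\setminus\{1\}:\ 10|w|\,(|w|+|1-w|)\le1+9\re w\bigr\}.
\end{equation}
The set $\KK$ is shaped like a drop. It meets the real axis in $[-1/20,1)$, and it contains the disc $|w|\le1/20$ and the points $0.3\pm0.17i$.

The coding scheme is that of \cite{RTD}, and our contribution is the converse. The difficulty is that the best scheme may cancel only part of the interference at Receiver 1, in which case the usual bound $R_1\le I(X_1;Y_1|X_2)$ is loose. That bound, however, uses only the independence of $W_1$ and $X_2^n$. It therefore survives any change in the joint law of $X_2^n$ and $Y_1^n$ that preserves the law of each given $W_1$. We degrade $Y_1^n$ and then construct joint laws for which the bound is tight.

Several ingredients are borrowed. Building a converse on the optimality conditions of a Gaussian problem follows \cite{WSS,LV}. Choosing the correlation of the two noises is Sato's idea \cite{Sato}. The score identities are those of Stam and Blachman \cite{Blachman}, and the concavity that they yield is a form of Costa's entropy power inequality \cite{CostaEPI}. Talagrand's inequality \cite{Talagrand} was brought to interference channels by Polyanskiy and Wu \cite{PW}.

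\section{The capacity region of the Gaussian IFC with degraded message sets for $|b|>1$ and $ab\in\KK$}

For $\eta,\lambda\in\mathbb C$ such that $Q=P_1-|\eta|^2P_2>0$, put
\begin{align*}
I_1&=\log\frac{Q\,(1+Q+|a+\eta|^2P_2)}{Q+|\lambda|^2P_2+|a+\eta-\lambda|^2QP_2},\\
I_2&=\log\bigl(1+|\lambda|^2P_2/Q+|1+b\eta-b\lambda|^2P_2\bigr),\\
I_3&=\log\bigl(1+|b|^2Q+|1+b\eta|^2P_2\bigr).
\end{align*}

\begin{thm}\label{thm:main}
Let $|b|>1$ and $ab\in\KK$. For all $P_1,P_2>0$, the capacity region $\CC^{T_1}$ is the closed convex hull $\RR$ of the nonnegative pairs that satisfy
\begin{equation}\label{eq:region}
R_1\le I_1,\qquad R_2\le I_2,\qquad R_1+R_2\le I_3
\end{equation}
for some $\eta,\lambda\in\mathbb C$ with $|\eta|^2P_2<P_1$.
\end{thm}
\medskip

The converse uses one lemma, which is proved in Section~\ref{sec:lemma}. For random vectors in $\mathbb C^n$ we write $\ip{X}{Y}=\frac1n\Exp[Y^*X]$ and $\|X\|^2=\ip XX$. Mutual informations and relative entropies of such vectors are divided by $n$. The symbol $H$ denotes differential entropy divided by $n$, minus $\log\pi e$. We abbreviate $\CN(m,vI)$ to $\CN(m,v)$, so this law has $H=\log v$.

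\begin{lem}\label{lem:ext}
Let $\alpha,\alpha_2\in[0,1)$, $\sigma,\tau\in\mathbb C$, $t\ge0$ and $k>0$. Put
\[
\rho=\alpha^2,\qquad \delta=\alpha-\tau,\qquad h=t(\alpha_2^2-\rho),\qquad \gamma=h-\rho+2\alpha\re\tau,
\]
and assume that $t(\alpha_2\sigma-\alpha)=\delta$. If $t>0$, assume also one of the following.
\begin{itemize}
\item[(T)] For some $s_1\in(0,1)$, the number $\Gamma=|\tau-\alpha s_1|^2/(s_1(1-s_1))$ satisfies
\[
t\Gamma<h,\qquad h-\rho(1-s_1)\ge\frac{\Gamma}{1-t\Gamma/h}.
\]
\item[(R)] We have $\alpha>0$ and $\xi:=\tau/\alpha\ne1$. For some $0<s_1<s_2<s_3\le1$, the numbers $J=s_3+2\re\xi-s_1-s_2$ and $L=2s_2-s_3-J$ satisfy
\[
s_3|\xi|^2\le s_1s_2J,\qquad L>0,\qquad J+|J-\xi|^2/L\le\gamma/\rho.
\]
\end{itemize}
Let $(U,u,g)$ take finitely many values, with $u,g\in\mathbb C^n$, and suppose that $T=\tau u+g$ is independent of $U$. Let $Y$ and $Y'$ be obtained from $u+\alpha g$ and $\sigma u+\alpha_2g$ by adding noises $\CN(0,1-\rho)$ and $\CN(0,1-\alpha_2^2)$, respectively, independent of $(U,u,g)$. Then
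\begin{equation}\label{eq:ext}
I(U;Y)+t\bigl[H(Y'|U)-H(Y|U)\bigr]\le\Lambda+h\chi,
\end{equation}
where $\chi=\|g\|^2-1$ and
\[
\Lambda=\log\frac{1+k}{1+|\tau|^2k}+\frac{\|Y\|^2}{1+k}-\frac{\|T\|^2}{1+|\tau|^2k}+(1-\rho)\chi .
\]
\end{lem}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]

Achievability: Let $X_0\sim\CN(0,Q)$ and $X_2\sim\CN(0,P_2)$ be independent, and set $X_1=X_0+\eta X_2$ and $U=X_0+\lambda X_2$. In scheme (E) of \cite[Sec.~IV]{RTD}, $T_1$ bins a $U$-codebook against $X_2$ as in dirty paper coding \cite{CostaDPC}. Receiver 1 decodes $U$, and Receiver 2 decodes $(U,X_2)$ jointly. That scheme achieves every nonnegative pair with
\[
R_1\le I(U;Y_1)-I(U;X_2),\quad R_2\le I(X_2;U,Y_2),\quad R_1+R_2\le I(U,X_2;Y_2).
\]
The three right sides equal $I_1,I_2,I_3$. Time sharing gives $\RR\subset\CC^{T_1}$.

\bigskip
Converse: We maximize a weighted sum rate over Gaussian schemes, read the parameters of Lemma~\ref{lem:ext} from the maximizer, check the hypotheses of the lemma, and apply it to an arbitrary code.

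\medskip
\emph{Step 1: A Gaussian problem.}
For $x\in\mathbb C^2$ let $y_1(x)=x_1+ax_2$ and $y_2(x)=bx_1+x_2$. Write $y_i[K]$ for the variance of $y_i(X)$ when $X$ has covariance $K$. For $2\times2$ matrices $K_0,K_1\succeq0$ whose sum $K$ has diagonal $(P_1,P_2)$, define
\begin{gather*}
A=\log\frac{1+y_1[K]}{1+y_1[K_1]}+\log\frac{(K_1)_{22}}{P_2},\qquad
B=\log\frac{1+y_1[K]}{1+y_1[K_1]}+\log(1+y_2[K_1]),\\
C=\log(1+y_2[K]).
\end{gather*}
For $\beta>0$, let $\mu(\beta)$ be the maximum of $\beta A+\min(B,C)$. It is attained, by compactness and upper semicontinuity. Let $C^*=\log(1+(|b|\sqrt{P_1}+\sqrt{P_2})^2)$ be the largest value of $C$. Taking $K_0=0$ shows that $\mu(\beta)\ge C^*$.

\emph{Claim.} If $\mu(\beta)>C^*$, then a maximizer has $(A,B,C)=(I_1,I_1+I_2,I_3)$ for some $(\eta,\lambda)$, and every achievable pair satisfies
\begin{equation}\label{eq:weighted}
(1+\beta)R_1+R_2\le\mu(\beta).
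\end{equation}

The claim implies the theorem, as follows. If $\mu(\beta)>C^*$, the maximizer has $A>0$. Since $I_1\le\log(1+Q)\le I_3$, the pair $(I_1,\min(I_2,I_3-I_1))$ lies in $\RR$, and it attains \eqref{eq:weighted}. The function $\mu$ is finite and convex, hence continuous. The set on which it exceeds $C^*$ is an interval $(\beta_0,\infty)$, because $A>0$ is feasible. If $\beta_0>0$, letting $\beta\downarrow\beta_0$ in \eqref{eq:weighted} gives $(1+\beta_0)R_1+R_2\le C^*$. If $\beta_0=0$, the same bound follows from \eqref{eq:SI}. The bound $C^*$ then holds for every smaller weight on $R_1$. It is attained by $(0,C^*)$, which lies in $\RR$ (take $\lambda=0$, $b\eta>0$ and $Q\to0$). So $\RR$ and $\CC^{T_1}$ have the same support function in all nonnegative directions, and they are equal.

We now fix $\beta$ with $\mu(\beta)>C^*$ and a maximizer $(K_0,K_1)$, and prove the claim.

\medskip
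\emph{Step 2: The maximizer.}
Apply the minimax theorem to the directional derivatives of $\beta A+B$ and $\beta A+C$. It gives $t,t'\ge0$ with $t+t'=1/\beta$ such that the maximizer also maximizes the linearization of $A+tB+t'C$ over the feasible set. Moreover $t>0$ only if $B\le C$, and $t'>0$ only if $C\le B$, so that
\begin{equation}\label{eq:value}
A+tB+t'C=\mu(\beta)/\beta .
\end{equation}
The linearized problem is a strictly feasible semidefinite program. Hence there are real $\nu_1,\nu_2$ such that the Hermitian forms
\begin{align*}
\Psi_0&=\nu_1|x_1|^2+\nu_2|x_2|^2-\frac{(1+t)|y_1|^2}{1+y_1[K]}-\frac{t'|y_2|^2}{1+y_2[K]},\\
\Psi_1&=\Psi_0-\frac{|x_2|^2}{(K_1)_{22}}-\frac{t|y_2|^2}{1+y_2[K_1]}+\frac{(1+t)|y_1|^2}{1+y_1[K_1]}
\end{align*}
are nonnegative, and $\Psi_i$ vanishes on the range of $K_i$. Evaluating $\Psi_0$ at $(1,0)$ gives $\nu_1>0$.

Neither form is zero. If $\Psi_0=0$, then $\Psi_1(-a,1)<0$. If $\Psi_1=0$, then $\nu_1|x_1|^2$ equals $c'|y_2|^2-c|y_1|^2$ plus a multiple of $|x_2|^2$, where $c>0$ because $A>0$. Comparing coefficients gives $c'\bar b=ca$ and $\nu_1=c(ab-1)$. Then $ab>1$, which is outside $\KK$.

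Since $A>0$, both $K_0$ and $K_1$ are nonzero. So they have rank one, say $K_0=\mathbf f\mathbf f^*$ and $K_1=\mathbf e\mathbf e^*$. The inequality $A>0$ also forces $e_2\neq0$ and $y_1(\mathbf f)\ne0$, and it rules out $\mathbf f$ being parallel to $\mathbf e$. A Gaussian input with covariance $K$ therefore has the form $X_1=X_0+\eta X_2$ with $Q>0$. The matrix $K_1$ is its conditional covariance given $X_1-(e_1/e_2)X_2=X_0+\lambda X_2$. This proves the first part of the claim.

We next change coordinates. Let
\[
V=\frac{y_1}{\sqrt{1+y_1[K_1]}},\qquad S=\frac{y_2}{\sqrt{1+y_2[K_1]}},\qquad T=\frac{x_2}{e_2},
\]
with $V$ and $S$ multiplied by unit scalars so that $\alpha=V(\mathbf e)$ and $\alpha_2=S(\mathbf e)$ lie in $[0,1)$. Write $x=u\,\mathbf f/V(\mathbf f)+g\,\mathbf e$ and $k=|V(\mathbf f)|^2$. Then, for some $\sigma,\tau\in\mathbb C$,
\begin{equation}\label{eq:coords}
V=u+\alpha g,\qquad S=\sigma u+\alpha_2g,\qquad T=\tau u+g .
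\end{equation}
Under the covariance $K$, the coordinates $u$ and $g$ are uncorrelated, with variances $k$ and $1$. Hence
\[
A=\log\frac{1+k}{1+|\tau|^2k},\qquad B-C=\log\frac{1+k}{1+|\sigma|^2k}.
\]
Thus $|\tau|<1$, and $|\sigma|\ge1$ if $t>0$. We have $\Psi_0=\kappa|g|^2$ and $\Psi_1=\omega|u|^2$ with $\kappa,\omega>0$, that is,
\begin{align}
t|S|^2&=(1+t)|V|^2-|T|^2+\kappa|g|^2-\omega|u|^2,\label{eq:kkt1}\\
\nu_1|x_1|^2+\nu_2|x_2|^2&=\kappa|g|^2+\frac{(1+t)|V|^2}{1+k}+\frac{t'|S|^2}{1+|\sigma|^2k}.\label{eq:kkt2}
\end{align}
In the notation of Lemma~\ref{lem:ext}, the coefficients of $u\bar g$, $|g|^2$ and $|u|^2$ in \eqref{eq:kkt1} give
\begin{equation}\label{eq:coef}
t(\alpha_2\sigma-\alpha)=\delta,\qquad \kappa=1-\rho+h,\qquad
\omega=1-|\tau|^2-t(|\sigma|^2-1)\le1-|\tau|^2 .
\end{equation}

\medskip
\emph{Step 3: If $t>0$, then (T) or (R) holds.}
Let $\phi(z)=10|z|-11\re z$. This function is subadditive, positively homogeneous and invariant under conjugation, and $\phi(1)=-1$. For $w\ne1$,
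\begin{equation}\label{eq:phiK}
w\in\KK\iff\phi\Bigl(\frac{w}{1-w}\Bigr)\le1 .
\end{equation}

Since $y_2=by_1+(1-ab)x_2$, the form $S$ is a nonzero multiple of $V+mT$ for some $m\ne0$. Then $x_1$ is a multiple of $V-\varpi mT$, where $\varpi=ab/(1-ab)$. Put $\zeta=\alpha\tau$. Substitute $u=(V-\alpha T)/(1-\zeta)$ and $g=(T-\tau V)/(1-\zeta)$ into \eqref{eq:kkt1}, and multiply by $|1-\zeta|^2$. The left side becomes $c_1|V+mT|^2$ with $c_1>0$, and
\begin{equation}\label{eq:c1}
\begin{gathered}
c_1=(1+t)|1-\zeta|^2+\kappa|\tau|^2-\omega,\\
c_1m=\omega\alpha-\kappa\bar\tau,\qquad
c_1|m|^2=\kappa-\omega\rho-|1-\zeta|^2 .
\end{gathered}
\end{equation}
Treat \eqref{eq:kkt2} in the same way, writing its $S$ term as $c_2|V+mT|^2$ and its $x_1$ term as $c_3|V-\varpi mT|^2$, with $c_2,c_3\ge0$. The coefficients of $T\bar V$ and $|V|^2$ give
\[
(c_3\varpi+c_2)m=\kappa\bar\tau,\qquad
c_3-c_2=\kappa|\tau|^2+\frac{(1+t)|1-\zeta|^2}{1+k}<c_1+\omega .
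\]
As $\phi(\varpi)\le1$, we obtain $\phi(\kappa\bar\tau/m)\le c_3-c_2<c_1+\omega$. Multiply this by $c_1|m|^2/(\kappa\omega)$ and use \eqref{eq:c1}. The result is
\[
\phi(\bar\zeta-q_0)<q_0-2\re\zeta+\gamma_0,\qquad
q_0=\frac{\kappa|\tau|^2}{\omega},\quad \gamma_0=1-\frac{|1-\zeta|^2}{\kappa}.
\]
The last equation of \eqref{eq:c1} gives $\kappa\gamma_0>\omega\rho$, so $\gamma_0>0$ and $q_0\ge|\zeta|^2/\gamma_0$. Also $\gamma=\kappa-1+2\re\zeta$, so $\gamma-\gamma_0=|\kappa-1+\zeta|^2/\kappa\ge0$. Since $|\zeta-q|+q$ is nondecreasing in the real variable $q$, we conclude that
\begin{equation}\label{eq:key}
10\,(|\zeta-q|+q)-9\re\zeta<\gamma\qquad\text{for all }q\le q_0 .
\end{equation}

We record four consequences.
\begin{itemize}
\item[(a)] $\gamma>0$ and $\gamma>\re\zeta$. The second holds because the left side of \eqref{eq:key} is at least $\re\zeta$.
\item[(b)] $\zeta/\gamma\in\KK$. This is \eqref{eq:key} with $q=|\zeta|^2/\gamma$.
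\item[(c)] If $\gamma\ge\rho$, then $\phi(\bar\tau\delta)\le\gamma-\rho+|\delta|^2$. Indeed, \eqref{eq:coef} gives $\kappa-\omega\ge\gamma-\rho+|\delta|^2\ge0$, so we may take $q=|\tau|^2$.
\item[(d)] $t(\gamma-\rho)\le|\delta|^2$. This is a rearrangement of $t^2\alpha_2^2\le|t\alpha_2\sigma|^2=|t\alpha+\delta|^2$.
\end{itemize}

\emph{Case 1: $3(\gamma-\rho)>|\delta|^2$.} We verify (T). By (d), $t<3$. Put
\[
h_0=\gamma-\rho+|\delta|^2=h-\rho+|\tau|^2>0 .
\]
If $\tau=0$, let $s_1\to0$; otherwise, if $\delta=0$, let $s_1\to1$. In both cases $\Gamma\to0$ and $h-\rho(1-s_1)\to h_0$, so (T) holds near the limit.

If $\tau\delta\ne0$, take $s_1=|\tau|/(|\tau|+|\delta|)$ and put $\Pi=\bar\tau\delta$. Then
\[
\Gamma=\frac{|\tau|^2}{s_1}+\frac{|\delta|^2}{1-s_1}-\rho=(|\tau|+|\delta|)^2-\rho=2(|\Pi|-\re\Pi).
\]
By (c),
\[
h-\rho(1-s_1)=h_0+|\Pi|-s_1\Gamma\ge\phi(\Pi)+|\Pi|-\Gamma=\tfrac92\Gamma .
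\]
The left side is positive even when $\Gamma=0$, since $h_0>0$. Hence $h>0$, $t\Gamma/h\le2/3$, and $\Gamma/(1-t\Gamma/h)\le3\Gamma$. This proves (T).

\emph{Case 2: $3(\gamma-\rho)\le|\delta|^2$.} We verify (R). If $\alpha=0$, then (c) gives $20|\tau|^2\le\gamma\le|\tau|^2/3$, contrary to $\gamma>0$. So $\alpha>0$. Put $s_3=\min(1,\gamma/\rho)$ and $w=\xi/s_3$. We claim that
\begin{equation}\label{eq:43}
w\neq1,\qquad \phi\Bigl(\frac w{1-w}\Bigr)\le\frac43 .
\end{equation}
If $\gamma<\rho$, then $w=\zeta/\gamma$, and (b) applies. If $\gamma\ge\rho$, then $w=\xi$, and (c) gives $\phi(\bar w(1-w))\le\frac43|1-w|^2$. Here $w=1$ would give $\delta=0$ and $\gamma=\rho=\zeta$, contrary to (a).

Since $\phi(z)\ge-21\re z$, \eqref{eq:43} implies $\re\frac1{1-w}>0$. So $v=1-\re w$ is positive. Put $r=(\im w/v)^2$ and $z=v(1+r)$. Then \eqref{eq:43} reads $10\sqrt{r+(1-z)^2}\le11-\frac{29}3z$, and squaring gives
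\[
100r\le21-\tfrac{38}{3}z-\tfrac{59}{9}z^2 .
\]
Thus $r\le0.21$. Using $z^2\ge v^2(1+2r)$, we also get
\begin{equation}\label{eq:rv}
r\,(100+12v+13v^2)\le21-12.66v-6.55v^2 ,
\end{equation}
which forces $v<1.07$. The product $(0.2367-0.221v)(100+12v+13v^2)$ exceeds the right side of \eqref{eq:rv} by at least
\[
2.67-6.6v+6.97v^2-2.88v^3 .
\]
This cubic is decreasing, because its derivative has negative discriminant, and its value at $1.07$ exceeds $0.05$. Therefore $r\le0.2367-0.221v$.

Now choose $s_1=s_3(1-0.81v)$ and $s_2=s_3(1-0.31v)$. Then $0<s_1<s_2<s_3$, $J=s_3(1-0.88v)$ and $L=0.26\,s_3v>0$. Moreover,
\begin{align*}
s_1s_2J-s_3|\xi|^2&=s_3^3v^2\,(0.2367-0.220968v-r)\ge0,\\
J+\frac{|J-\xi|^2}{L}&=s_3\Bigl(1-0.88v+\frac{0.0144+r}{0.26}\,v\Bigr)\le s_3\le\frac\gamma\rho .
\end{align*}
Finally $\re\xi=s_3(1-v)<1$. This proves (R).

\medskip
\emph{Step 4: An arbitrary code.}
Take a sequence of codes with vanishing error probability. By appending one deterministic symbol to each input, we may assume that $\|X_i\|^2=P_i$ exactly; we omit the superscript $n$. Let $U=W_1$. Fano's inequality gives, up to $o(1)$,
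\[
R_1\le I(U;Y_1),\qquad R_2\le I(W_2;Y_2|U)=H(Y_2|U),\qquad R_1+R_2\le H(Y_2).
\]
The last bound uses $I(W_1;Y_1|W_2)\le I(W_1;Y_2|W_2)$, which holds because $|b|>1$.

Apply the coordinates \eqref{eq:coords} to each symbol of $(X_1,X_2)$, and scale $Y_1,Y_2$ as we scaled $y_1,y_2$. This produces $u,g,T,Y,Y'$ as in Lemma~\ref{lem:ext}. The vector $T=X_2/e_2$ is independent of $U$, and $\|T\|^2=1+|\tau|^2k$. Up to $o(1)$,
\begin{align*}
R_1+(t+t')(R_1+R_2)\le{}& I(U;Y)+t\bigl[H(Y'|U)-H(Y|U)\bigr]\\
&+tH(Y)+t'H(Y')+(t+t')\log(1+y_2[K_1]).
\end{align*}
Use \eqref{eq:ext} on the first line. On the second, use $H(X)\le\log c-1+\|X\|^2/c$, with $c=1+k$ for $Y$ and $c=1+|\sigma|^2k$ for $Y'$. The right side is then at most
\[
A+tB+t'C+\Bigl\{(1+t)\Bigl(\frac{\|Y\|^2}{1+k}-1\Bigr)+t'\Bigl(\frac{\|Y'\|^2}{1+|\sigma|^2k}-1\Bigr)+\kappa\chi\Bigr\}.
\]
The expression in braces is an affine function of the second-moment matrix of the inputs, and it vanishes at $K$. By \eqref{eq:kkt2} it equals $\sum_i\nu_i(\|X_i\|^2-P_i)=0$. Together with \eqref{eq:value}, this gives \eqref{eq:weighted}.
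\end{IEEEproof}
\bigskip

Combining the theorem with \eqref{eq:weak}, and noting that the product $ab$ is unchanged when the users are exchanged, gives the following.

\begin{cor}
If $ab\in\KK$, and in particular if $|ab|\le1/20$, then for all powers $\CC^{T_1}$ is given by \eqref{eq:weak} when $|b|\le1$ and by Theorem~\ref{thm:main} when $|b|>1$. The capacity region when $T_2$ knows both messages is obtained by exchanging $(a,P_1,R_1)$ with $(b,P_2,R_2)$.
\end{cor}
\medskip

With real gains, one use of the complex channel amounts to two uses of the real channel at the same signal-to-noise ratios. Hence the theorem also applies to the model of \cite{WVA06}.

\begin{cor}
The real channel with $|b|>1$ and $-1/20\le ab<1$ has capacity region $\frac12\RR$ for all powers. The parameters $\eta,\lambda$ in $\RR$ still range over $\mathbb C$.
\end{cor}
\medskip

\begin{rem}
The rate $R_1=\log(1+P_1)$ requires $\eta=0$ and $\lambda=aP_1/(1+P_1)$. Under the hypotheses of Theorem~\ref{thm:main}, the largest $R_2$ compatible with it is therefore
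\[
\min\Bigl\{\log\Bigl(1+\frac{|a|^2P_1P_2}{(1+P_1)^2}+\Bigl|1-\frac{abP_1}{1+P_1}\Bigr|^2P_2\Bigr),\ \log\frac{1+|b|^2P_1+P_2}{1+P_1}\Bigr\}.
\]
The bound \eqref{eq:SI} gives only the second term. As $|b|\to\infty$ with $ab$ and the powers fixed, that term diverges while the first stays bounded. So the theorem includes channels for which \eqref{eq:SI} is not tight.
\end{rem}

\section{Proof of the extremal inequality}\label{sec:lemma}

We bound the two terms on the left of \eqref{eq:ext} separately. Each bound contains a correlation $\ell$ over which we have no control, and the two occurrences cancel in the sum. We repeatedly use the identity
\begin{equation}\label{eq:cross}
H(X|O)=\log c-1+\|X-f(O)\|^2/c-D\bigl(P_{X|O}\,\big\|\,\CN(f(O),c)\bigr),
\end{equation}
in which the relative entropy is averaged over $O$.

\subsection{Adding noise to the first output}

Write $Y=u+N$, where $N=\alpha g+Z$ and $Z\sim\CN(0,1-\rho)$. For $0<s\le1$, let $Y(s)$ be $Y$ plus an independent complex Brownian motion at time $1/s-1$. Its total Gaussian noise $Z(s)$ has variance $1/s-\rho$. Define
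\begin{gather*}
\psi_s=\frac{\Exp[Z(s)\,|\,Y(s),U]}{1/s-\rho},\qquad
\varepsilon_s=u-Y(s)+\frac{\psi_s}{s},\qquad p_s=\frac{\ip u{\psi_s}}{s},\\
F(s)=H(Y(s)|U)+\log s-s\rho\chi .
\end{gather*}
Thus $-\psi_s$ is the conditional score of $Y(s)$. An independent Gaussian summand of $Z(s)$ with variance $c$ has conditional mean $c\,\psi_s$ given $(Y(s),U)$. Consequently $\Exp[\psi_{s'}|Y(s),U]=\psi_s$ for $s<s'$. We also have $\ip{Y(s)}{\psi_s}=1$, so
\begin{equation}\label{eq:moments}
\ip{Y(s)-u}{\psi_s}=1-sp_s,\qquad \|Y(s)-u\|^2=1/s+\rho\chi .
\end{equation}
By de Bruijn's identity, the derivative of $H(Y(s)|U)$ in the noise variance is $\|\psi_s\|^2$. With \eqref{eq:moments}, this gives
\[
F'(s)=1/s-\rho\chi-\|\psi_s\|^2/s^2=2\re p_s-\|\varepsilon_s\|^2 .
\]

For $s<s'$, the vector
\[
\Delta=\varepsilon_s-\varepsilon_{s'}=\psi_s/s-\psi_{s'}/s'-\bigl(Y(s)-Y(s')\bigr)
\]
has conditional mean zero given $(Y(s),U)$, while $u-\varepsilon_s$ is a function of $(Y(s),U)$. So $p_s-p_{s'}=\ip u\Delta=\ip{\varepsilon_s}\Delta$. It follows that
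\begin{equation}\label{eq:incr}
p_s=p_{s'}+\ip{\varepsilon_{s'}}{\Delta}+\|\Delta\|^2,\qquad F'(s)=F'(s')+\|\Delta\|^2 .
\end{equation}
In particular, $F$ is concave.

At $s=1$ we use the notation
\[
\varepsilon=\varepsilon_1,\quad \Xi=g-\frac{\alpha Z}{1-\rho},\quad \ell=\ip\varepsilon\Xi,\quad
D_1=\|\varepsilon\|^2,\quad D_0=\|\Exp[\varepsilon|Y,U]\|^2\le D_1 .
\]
Since $\alpha\Xi+\varepsilon=\psi_1-Z/(1-\rho)$, we have
\begin{equation}\label{eq:zero}
\Exp[\alpha\Xi+\varepsilon\,|\,Y,U]=0 .
\end{equation}
Hence $\ip{\varepsilon}{\alpha\Xi+\varepsilon}=\ip u{\alpha\Xi+\varepsilon}=p_1$, and so
\begin{equation}\label{eq:p1}
p_1=\alpha\ell+D_1,\qquad F'(1)=2\alpha\re\ell+D_1 .
\end{equation}

\subsection{A bound that holds for every coupling}

Let $|\tau|^2<s_1\le1$, and put $M=1/s_1$ and $\theta=1-M|\tau|^2$. Let $\tilde Y$ be jointly distributed with $(U,u,g)$ in any way such that $(\tilde Y,U)$ has the law of $(Y(s_1),U)$. Set
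\[
\tilde\DD=D\bigl(P_{\tilde Y|U,u,g}\,\big\|\,\CN(u+M\bar\tau g,\,M\theta)\bigr).
\]
We claim that
\begin{equation}\label{eq:coupling}
I(U;Y)\le\Lambda+F(s_1)-F(1)+\tilde\DD+s_1\bigl(M+\rho\chi-\|\tilde Y-u\|^2\bigr).
\end{equation}

Because $U$ and $T$ are independent,
\[
I(U;\tilde Y)\le I(U;\tilde Y|T)\le H(\tilde Y|T)-H(\tilde Y|U,u,g).
\]
So $I(U;Y)$ is at most the sum of the left sides below, where $\tilde N=\tilde Y-u$:
\begin{align*}
H(Y)-H(\tilde Y)&\le\log\frac{1+k}{M+k}+\frac{\|Y\|^2}{1+k}-\frac{\|\tilde Y\|^2}{M+k},\\
H(\tilde Y|U)-H(Y|U)&=F(s_1)-F(1)+\log M-(1-s_1)\rho\chi,\\
H(\tilde Y|T)&\le\log\frac{(M+k)\theta}{1+|\tau|^2k}-1+\frac{\|\tilde Y\|^2}{M+k}+\frac{\|g-\tau\tilde N\|^2}{\theta}-\frac{\|T\|^2}{1+|\tau|^2k},\\
-H(\tilde Y|U,u,g)&=\tilde\DD-\log(M\theta)+1-\frac{\|\tilde N-M\bar\tau g\|^2}{M\theta}.
\end{align*}
The first line is data processing for the relative entropy between $Y$ and $\CN(0,1+k)$. The second is the definition of $F$, and the fourth is \eqref{eq:cross}. The third bounds a conditional entropy by a cross-entropy. Its reference is the Gaussian pair in which $\tilde Y\sim\CN(0,M+k)$ and $T-\tau\tilde Y\sim\CN(0,\theta)$ are independent; note that $T-\tau\tilde Y=g-\tau\tilde N$. Adding the four lines and using
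\[
\frac{\|g-\tau\tilde N\|^2}{\theta}-\frac{\|\tilde N-M\bar\tau g\|^2}{M\theta}=\|g\|^2-s_1\|\tilde N\|^2
\]
proves \eqref{eq:coupling}.

If $t=0$, then $\tau=\alpha$ and $h=0$. Taking $s_1=1$ and $\tilde Y=Y$ in \eqref{eq:coupling} gives \eqref{eq:ext}. From now on $t>0$.

\subsection{The second output}

Under (T) we have $h>0$. Under (R) we have $0<L<1-J$, and so
\begin{equation}\label{eq:hR}
\frac h\rho=\frac\gamma\rho+1-2\re\xi\ \ge\ 1+J-2\re\xi+\frac{|J-\xi|^2}{1-J}=\frac{|1-\xi|^2}{1-J}>0 .
\end{equation}
In both cases $d:=\alpha_2^2-\rho=h/t$ lies in $(0,1-\rho)$.

Let $G=\sqrt d\,\Xi+Z'$, with an independent $Z'\sim\CN(0,1-d/(1-\rho))$. Then $(N,G)$ equals $(\alpha,\sqrt d)\,g$ plus Gaussian noise whose covariance per symbol is
\begin{equation}\label{eq:cov}
\begin{pmatrix}1-\rho&-\alpha\sqrt d\\-\alpha\sqrt d&1-d\end{pmatrix}.
\end{equation}
The joint law of the two output noises does not affect \eqref{eq:ext}, so we may take
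\[
Y'=\sigma u+\frac{\alpha N+\sqrt d\,G}{\alpha_2}
=\frac{\alpha}{\alpha_2}Y+\frac{\sqrt d}{\alpha_2}\Bigl(G+\frac{\delta u}{t\sqrt d}\Bigr).
\]
By \eqref{eq:cov}, $H(Y|Y',U)\ge H(Y|Y',U,u,g)=\log(d/\alpha_2^2)$. Put
\[
\hat G=G+\frac{\delta\varepsilon}{t\sqrt d},\qquad \DD=D\bigl(P_{\hat G|Y,U}\,\big\|\,\CN(0,1)\bigr).
\]
Since $u-\varepsilon$ is a function of $(Y,U)$, we have $H(Y'|Y,U)=\log(d/\alpha_2^2)+H(\hat G|Y,U)$. The chain rule and \eqref{eq:cross} now give
\[
H(Y'|U)-H(Y|U)\le H(\hat G|Y,U)=\|\hat G\|^2-1-\DD .
\]
As $\|G\|^2=1+d\chi$ and $\ip\varepsilon G=\sqrt d\,\ell$, this is
\[
t\bigl[H(Y'|U)-H(Y|U)\bigr]\le h\chi+2\re(\delta\ell)+\frac{|\delta|^2}{h}D_1-t\DD .
\]
It therefore remains to prove that
\begin{equation}\label{eq:goal}
I(U;Y)\le\Lambda-2\re(\delta\ell)-\frac{|\delta|^2}{h}D_1+t\DD .
\end{equation}

Talagrand's inequality \cite{Talagrand} states that any law $P$ on $\mathbb C^n$ can be coupled with $\CN(0,1)$ so that the mean squared distance is at most $D(P\|\CN(0,1))$. Apply it to the law of $\hat G$ given $(Y,U)$; the couplings can be chosen measurably \cite[Cor.~5.22]{Villani}. We obtain a vector $G_0$ such that
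\begin{equation}\label{eq:tal}
G_0\sim\CN(0,1)\text{ is independent of }(Y,U),\qquad \|G_0-\hat G\|^2\le\DD .
\end{equation}

\subsection{A transport coupling for case (T)}

Let $Z''\sim\CN(0,1)$ be independent of everything else, and put
\[
\tilde Y=Y+cG_0+c'Z'',\qquad c=\frac{M\bar\tau-\alpha}{\sqrt d},\qquad c'^2=M-1-|c|^2 .
\]
We can take $c'>0$ because $|c|^2/(M-1)=\Gamma/d<1$. By \eqref{eq:tal}, $(\tilde Y,U)$ has the law of $(Y(s_1),U)$. Let $e=(G_0-G)/\sqrt d$.

Consider the vector $Y+cG+c'Z''$, in which $G$ replaces $G_0$. By \eqref{eq:cov}, its law given $(U,u,g)$ is exactly $\CN(u+M\bar\tau g,M\theta)$; in particular $\theta>0$. Given all variables other than $Z''$, this vector and $\tilde Y$ are Gaussian with variance $c'^2$, and their means differ by $c\sqrt d\,e$. Joint convexity of relative entropy gives
\[
\tilde\DD\le\frac{|c|^2d}{c'^2}\|e\|^2=\Gamma'\|e\|^2,\qquad \Gamma'=\frac{\Gamma}{1-t\Gamma/h}.
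\]

Next, $N=\psi_1-\varepsilon$, and $G_0$ is independent of $\psi_1$. So $\ip N{G_0}=-\sqrt d\,(\ell+\ip\varepsilon e)$, and
\[
s_1\bigl(M+\rho\chi-\|\tilde Y-u\|^2\bigr)=2\re\bigl[(\tau-\alpha s_1)(\ell+\ip\varepsilon e)\bigr].
\]
Concavity and \eqref{eq:p1} give $F(s_1)-F(1)\le-(1-s_1)(2\alpha\re\ell+D_1)$. Hence \eqref{eq:coupling} becomes
\begin{equation}\label{eq:Tbound}
I(U;Y)\le\Lambda-2\re(\delta\ell)-(1-s_1)D_1+2\re\bigl[(\tau-\alpha s_1)\ip\varepsilon e\bigr]+\Gamma'\|e\|^2 .
\end{equation}
On the other hand, \eqref{eq:tal} gives $t\DD\ge h\|e-\delta\varepsilon/h\|^2$, that is,
\[
t\DD-\frac{|\delta|^2}hD_1\ge h\|e\|^2-2\re\bigl[\delta\ip\varepsilon e\bigr].
\]
Since $\tau-\alpha s_1+\delta=\alpha(1-s_1)$, the right side of \eqref{eq:goal} exceeds that of \eqref{eq:Tbound} by at least
\[
(1-s_1)\|\varepsilon-\alpha e\|^2+\bigl(h-\rho(1-s_1)-\Gamma'\bigr)\|e\|^2 .
\]
This is nonnegative by (T), which proves \eqref{eq:goal}.

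\subsection{A resampling coupling for case (R)}

Write $Y(s_2)=Y(s_3)+c_0E$, where $c_0=\sqrt{1/s_2-1/s_3}$ and $E\sim\CN(0,1)$. We multiply this noise increment by a complex number. Define $c$ by $1+cc_0s_2=M\bar\xi$, and put
\[
\tilde Y=Y(s_2)+cE+c'Z''=Y(s_3)+(c_0+c)E+c'Z'',\qquad c'^2=M-1/s_3-|c_0+c|^2 ,
\]
with an independent $Z''\sim\CN(0,1)$. Since $c_0(c_0+c)=\bar\xi/(s_1s_2)-1/s_3$, the requirement $c'^2\ge0$ is exactly the hypothesis $s_3|\xi|^2\le s_1s_2J$. The pair $(\tilde Y,U)$ has the law of $(Y(s_1),U)$.

Now draw $(u^\circ,g^\circ)$ from the conditional law of $(u,g)$ given $(Y(s_2),U)$, conditionally independently of all other variables. Then $(U,u^\circ,g^\circ,Y(s_2))$ has the law of $(U,u,g,Y(s_2))$. We apply \eqref{eq:coupling} with $(u^\circ,g^\circ)$ in place of $(u,g)$. Let $N^\circ=Y(s_2)-u^\circ$ and $p=p_{s_2}$. Since $\Exp[E|Y(s_2),U]=c_0\psi_{s_2}$, \eqref{eq:moments} gives
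\begin{equation}\label{eq:star}
\ip{N^\circ}{E}=c_0(1-s_2p),\qquad\|N^\circ\|^2=1/s_2+\rho\chi .
\end{equation}
Expanding $\tilde Y-u^\circ=N^\circ+cE+c'Z''$, we find
\[
s_1\bigl(M+\rho\chi-\|\tilde Y-u^\circ\|^2\bigr)=2\re[(\xi-s_1)p].
\]

To bound $\tilde\DD$, replace the conditional law of $E$ given $(U,u^\circ,g^\circ,Y(s_2))$ by $\CN(c_0s_2N^\circ,s_2/s_3)$. After this replacement, $\tilde Y$ given $(U,u^\circ,g^\circ)$ is Gaussian with mean $u^\circ+M\bar\tau g^\circ$. Its variance is
\[
|1+cc_0s_2|^2(1/s_2-\rho)+|c|^2s_2/s_3+c'^2=M-M^2|\tau|^2=M\theta,
\]
where we used $s_2/s_3=1-c_0^2s_2$. The left side is positive, so $\theta>0$. Data processing and \eqref{eq:cross} give
\[
\tilde\DD\le\log\frac{s_2}{s_3}-1+\frac{s_3}{s_2}\|E-c_0s_2N^\circ\|^2-H(E|Y(s_2),U).
\]
Here $H(E|Y(s_2),U)=H(Y(s_3)|U)-H(Y(s_2)|U)$. With \eqref{eq:star}, the bound simplifies to
\[
\tilde\DD\le F(s_2)-F(s_3)+2(s_3-s_2)\re p .
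\]
Since $\xi+s_3-s_1-s_2=J-\bar\xi$, \eqref{eq:coupling} becomes
\begin{equation}\label{eq:Rbound}
I(U;Y)\le\Lambda+F(s_1)+F(s_2)-F(s_3)-F(1)+2\re[(J-\bar\xi)p].
\end{equation}

We now express this bound through quantities at $s=1$. Let $\Delta=\varepsilon_{s_2}-\varepsilon$. By concavity, $F(s_1)\le F(s_2)-(s_2-s_1)F'(s_2)$, and $F'\ge F'(1)$ on $(0,1]$. With \eqref{eq:incr}, this gives
\begin{gather*}
F(s_1)+F(s_2)-F(s_3)-F(1)\le-(1+J-2\re\xi)F'(1)-(s_2-s_1)\|\Delta\|^2,\\
p=p_1+\ip\varepsilon\Delta+\|\Delta\|^2 .
\end{gather*}
Substitute these and \eqref{eq:p1} into \eqref{eq:Rbound}, and note that $L=s_2-s_1-2(J-\re\xi)$. We obtain
\[
I(U;Y)\le\Lambda-2\re(\delta\ell)-(1-J)D_1+2\re\bigl[(J-\bar\xi)\ip\varepsilon\Delta\bigr]-L\|\Delta\|^2 .
\]
The vector $\Delta$ is a function of $(Y,U)$ and of noise that is independent of $(\varepsilon,Y,U)$. So $|\ip\varepsilon\Delta|\le\sqrt{D_0}\,\|\Delta\|$, and maximizing over $\|\Delta\|$ yields
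\begin{equation}\label{eq:Rfinal}
I(U;Y)\le\Lambda-2\re(\delta\ell)-(1-J)D_1+\frac{|J-\xi|^2}{L}D_0 .
\end{equation}

Finally, \eqref{eq:tal} implies $\DD\ge\|\Exp[\hat G|Y,U]\|^2$. By \eqref{eq:zero}, this says
\[
t\DD\ge\frac{|\delta-h/\alpha|^2}{h}D_0=\Bigl(\frac{|\delta|^2}h+\frac\gamma\rho-1\Bigr)D_0 .
\]
So the right side of \eqref{eq:goal} exceeds that of \eqref{eq:Rfinal} by at least
\[
\Bigl(1-J-\frac{|\delta|^2}{h}\Bigr)(D_1-D_0)+\Bigl(\frac\gamma\rho-J-\frac{|J-\xi|^2}{L}\Bigr)D_0 .
\]
The first coefficient is nonnegative by \eqref{eq:hR}, because $|\delta|^2=\rho|1-\xi|^2$. The second is nonnegative by (R). This proves \eqref{eq:goal} and completes the proof of Lemma~\ref{lem:ext}. \hfill$\blacksquare$

\section{Conclusions and Future Work}

For the Gaussian IFC with degraded message sets, we have shown that Gaussian inputs with partial precancellation achieve the whole capacity region at all powers when $|b|>1$ and $ab\in\KK$. This adds to the weak regime a set of gains with nonempty interior, which includes non-real and negative values of $ab$. We make no claim for $ab\notin\KK$, and we do not claim that $\KK$ is the largest possible set: its constants were chosen so that Step 3 can be checked by hand. Two questions remain: (i) For exactly which products $ab$ is $\RR$ the capacity region for all $|b|>1$ and all powers? (ii) Do the couplings of Section~\ref{sec:lemma} give exact converses in other networks where dirty paper coding cancels the interference only in part?

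\end{document}
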